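# The Optimal Age of a Tube: Order-Sharp Limits for Asynchronous MPC and Gain Scheduling under Measured Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous tube-based model predictive control (MPC) computes tubes in a slow process and fuses them in a fast one, so its tubes are always outdated. We determine, up to absolute constants, what their age costs in the worst case. We consider linear systems with hard convex constraints whose data are Lipschitz in $q$ measured parameters. The parameters drift by at most $\rho$ per step, and every frozen system is assumed to admit a tube. Let $\tau\ge8$ bound the size of the state constraint set relative to the disturbance set. If the tubes are computed from parameter values alone, with ages between $d$ and $h\ge3\max\{d,1\}$, the relative loss of tolerable disturbance is of order $\rho d+\tau/h+\sqrt{\rho\tau}$, as long as this quantity is small. Two memory slots attain this order in every dimension. No fixed number of slots does better when $q$ is large, and no controller avoids the last term. For controllers whose gain on the current state is scheduled on the last $h$ parameter values, the worst-case loss for small $\rho\tau$ is of order $\sqrt{\rho\tau}+\min\{\tau/h,\sqrt{q\rho\tau}\}$. In particular, there are systems on which the asynchronous scheme loses one percent while linear parameter-varying controllers of any order lose a factor of order at least $\sqrt q$.

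*Keywords:* Predictive control, Robust control, Gain scheduling, Fundamental limitations

## 1. Introduction

Tube-based MPC satisfies constraints under bounded disturbances by planning a nominal trajectory and reserving a tube around it. System level tube-MPC (SLTMPC) optimizes the tube online (Sieber et al., 2021), which is expensive. Sieber et al. (2023) therefore move this optimization to a slow *secondary process*. A fast *primary process* keeps a few tubes in memory and optimizes over their convex combinations. They show that memory updates preserve feasibility. Their analysis does not say whether a new tube is ever adopted, how many tubes to store, how slow the secondary process may be, or what is lost compared with an unrestricted controller.

These questions matter most when the model or the constraints change, since the tubes then have to change as well. We answer them for systems with measured, drifting parameters. A tube that is $a$ steps old was designed for the wrong system, which costs a fraction of order $\rho a$ of the tolerable disturbance. Fresh tubes also have a cost. The plant still carries its responses to earlier disturbances, and forgetting all parameter data older than $a$ steps can cost a fraction of order $\tau/a$. The best age is therefore of order $\sqrt{\tau/\rho}$.

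*Contributions:* A controller has *loss* $\varepsilon$ if it tolerates $1/(1+\varepsilon)$ times the disturbances for which the frozen systems admit tubes. Under Assumptions 1 and 2, for $\tau\ge8$ and small $\rho\tau$, we prove matching upper and lower bounds on the worst-case loss.

| Controller class | Order of the worst-case loss |
|---|---|
| All controllers, even with full parameter preview | $\sqrt{\rho\tau}$ |
| MPC with $M\ge2$ tubes computed only from parameters of age $d$ to $h\ge3\max\{d,1\}$ (large $q$, small loss) | $\sqrt{\rho\tau}+\rho d+\tau/h$ |
| Gain on the current state scheduled on the last $h$ parameter values | $\sqrt{\rho\tau}+\min\{\tau/h,\sqrt{q\rho\tau}\}$ |

Thus two slots and a latency of up to $\sqrt{\tau/\rho}$ samples are order-optimal among all controllers, including synchronous SLTMPC. The main results are the lower bounds in the last two rows, which show that outdated information is needed. For a given small loss, scheduling the gain on the current parameter divides the admissible drift rate by a factor of order $q$.

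*Related Work:* Tube fusion is due to Kögel and Findeisen (2020). Sieber et al. (2024) extend the asynchronous scheme to model uncertainty and prove input-to-state stability. The classical frozen-time theory shows that stability and performance survive sufficiently slow variation (Shamma and Athans, 1991; Zames and Wang, 1991; Dahleh and Dahleh, 1991; Voulgaris et al., 1992). Lee and Dullerud (2006) control switched systems with gains that depend on past modes.

Our upper bounds build on known devices. Slow interpolation between safe policies was used by Li et al. (2021a,b), and averaging of outdated plans by Lin et al. (2012). Our linear implementation is that of system level synthesis (Anderson et al., 2019). The factor $q$ has a counterpart in partitions of normed spaces (Charikar et al., 1998; Lee and Naor, 2005). We are not aware of earlier matching bounds, under hard constraints, on the latency, the parameter history or the number of scheduling variables.

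Section 2 fixes the setting, and Section 3 presents the two-slot scheme. Section 4 proves the limits, Section 5 works out an example, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Notation and Basic Definitions

We write $(x,u)$ for a stacked vector and $\oplus$ for the Minkowski sum. The letter $c$ denotes a positive absolute constant, which may change between statements. We consider

$$x(k+1)=G_{\theta(k)}\,(x(k),u(k))+w(k),\qquad (x(k),u(k))\in\mathcal Z_{\theta(k)},\tag{1}$$

where $G_\theta=[A_\theta\ \ B_\theta]$, $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The state and the parameter are measured. The parameter lies in a compact set $\Theta\subset\mathbb R^q$ and satisfies $\|\theta(k+1)-\theta(k)\|\le\rho$ in some norm. We set $\theta(k)=\theta(0)$ for $k<0$.

**Assumption 1.** The set $\mathcal W$ is compact and convex with the origin in its interior. The sets $\mathcal X$ and $\mathcal Z_\theta\subseteq\mathcal X\times\mathbb R^m$ are convex and contain the origin. For some $\tau\ge1$ and all $\theta,\vartheta\in\Theta$,

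$$\mathcal Z_\vartheta\subseteq(1+\|\theta-\vartheta\|)\mathcal Z_\theta,\qquad (G_\theta-G_\vartheta)\mathcal Z_\vartheta\subseteq\|\theta-\vartheta\|\,\mathcal W,\qquad \mathcal X\oplus(-\mathcal X)\subseteq\tau\mathcal W.\tag{2}$$

The first two inclusions fix the unit of the norm. They hold after rescaling the norm if the data are Lipschitz in $\theta$ and the sets $\mathcal Z_\theta$ are uniformly bounded and contain a common ball around the origin.

**Definition 1 (Loss).** A controller has loss $\varepsilon\ge0$ if, from $x(0)=0$, it satisfies the constraints in (1) for all admissible parameter sequences and all $w(k)\in\sigma\mathcal W$, where $\sigma=1/(1+\varepsilon)$.

Controllers are deterministic and do not know future disturbances. They do not know future parameters unless we say so.

### 2.2 Tube-based MPC for a Frozen System

A *tube* for $\theta$ is a sequence $\Phi$ of system responses $\Phi^l=(\Phi^l_x,\Phi^l_u)$, $l\ge1$, with $\Phi_x^1=I$ and $\Phi_x^{l+1}=G_\theta\Phi^l$. Its reachable sets are $\mathcal F_i(\Phi)=\bigoplus_{l=1}^i\Phi^l\mathcal W$, with $\mathcal F_0=\{0\}$. It is *admissible* if $\mathcal F_i(\Phi)\subseteq\mathcal Z_\theta$ for all $i$.

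**Assumption 2.** Every $\theta\in\Theta$ has an admissible tube $\Phi_\theta$.

The map $\theta\mapsto\Phi_\theta$ need not be continuous, and no common Lyapunov function or terminal set is required.

We say that $\Phi$ *certifies* $(x,u)$ for $\theta$ at level $\sigma$ if there is a nominal trajectory with

$$(z_0,v_0)=(x,u),\qquad z_{i+1}=G_\theta(z_i,v_i),\qquad \{(z_i,v_i)\}\oplus\sigma\mathcal F_i(\Phi)\subseteq\mathcal Z_\theta\quad(i\ge0).\tag{3}$$

This is what feasibility of a tube-MPC problem expresses, once the plan and the tube are continued by the terminal controller.

**Definition 2 (Certificate).** A certificate for $\theta$ is a nonempty convex set $\mathcal C\subseteq\mathcal Z_\theta$ whose projection $\mathcal S$ onto the state space satisfies $G_\theta\mathcal C\oplus\mathcal W\subseteq\mathcal S$.

The pairs that $\Phi_\theta$ certifies at level 1 form a certificate $\mathcal C_\theta$ containing the origin. Indeed, the shifted plan $(z_{i+1},v_{i+1})+\Phi_\theta^{i+1}w$ satisfies (3) from the state $z_1+w$. The feasible pairs $(z_0,v_0)$ of the finite-horizon problem of Sieber et al. (2023), for a fixed tube and terminal set, also form a certificate. It is described by as many variables and constraints as ordinary tube-MPC.

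## 3. Asynchronous Computation with Two Memory Slots

Fix an integer latency $d\ge0$ and an integer hand-over time $T\ge1$.

### 3.1 Secondary Process

At each time $jT$, the secondary process delivers a certificate $\mathcal C_j$ for the outdated parameter $\vartheta_j=\theta(jT-d)$. The memory starts with certificates $\mathcal C_{-1}$ and $\mathcal C_0$ for $\theta(0)$. For $jT\le k<(j+1)T$, it holds $\mathcal C_{j-1}$ and $\mathcal C_j$. Any certificates may be used. If $d\le T$, only one computation runs at a time.

### 3.2 Primary Process

Let $\delta=\rho(d+T)$ and $\kappa=1/(1+\delta)$. For $jT\le k<(j+1)T$, set $\lambda_j(k)=k/T-j$ and $\lambda_{j-1}(k)=1-\lambda_j(k)$, and let all other weights be zero. The primary process selects $u(k)$, for example by minimizing a nominal cost, subject to

$$(x(k),u(k))=\lambda_{j-1}(k)\zeta_{j-1}+\lambda_j(k)\zeta_j,\qquad \zeta_{j-1}\in\kappa\mathcal C_{j-1},\quad \zeta_j\in\kappa\mathcal C_j.\tag{4}$$

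With finite-horizon certificates, this convex problem is twice the size of tube-MPC. Unlike in Sieber et al. (2023), the weights follow a schedule, so a slot is always free when a new tube arrives.

### 3.3 Theoretical Guarantees

The following lemma turns model mismatch and changing weights into an additional disturbance.

**Lemma 1.** Let Assumption 1 hold, let $\vartheta_j\in\Theta$, and let $\lambda(k)$ be finitely supported probability vectors with

$$\sum_j\lambda_j(k)\|\theta(k)-\vartheta_j\|\le\delta,\qquad \frac12\sum_j|\lambda_j(k+1)-\lambda_j(k)|\le\eta.\tag{5}$$

Let $a\ge0$, $\zeta_j\in a\mathcal Z_{\vartheta_j}$ and $G_{\vartheta_j}\zeta_j\in a\mathcal X$. Then $\zeta=\sum_j\lambda_j(k)\zeta_j$ satisfies

$$\zeta\in a(1+\delta)\mathcal Z_{\theta(k)},\qquad e(k):=G_{\theta(k)}\zeta-\sum_j\lambda_j(k+1)G_{\vartheta_j}\zeta_j\in a(\delta+\tau\eta)\mathcal W.\tag{6}$$

*Proof.* The first inclusion follows from (2) and convexity. For the second, write

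$$e(k)=\sum_j\lambda_j(k)(G_{\theta(k)}-G_{\vartheta_j})\zeta_j+\sum_j\big(\lambda_j(k)-\lambda_j(k+1)\big)G_{\vartheta_j}\zeta_j.$$

The first sum lies in $a\delta\mathcal W$. In the second sum, the positive and the negative coefficients have the same total mass $\eta'\le\eta$. That sum therefore lies in $a\eta'(\mathcal X\oplus(-\mathcal X))\subseteq a\tau\eta\mathcal W$. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, and suppose that

$$\varepsilon:=3\rho(d+T)+2\tau/T\le1.\tag{7}$$

If (4) is feasible at $k=0$ and $w(k)\in\mathcal W/(1+\varepsilon)$ for all $k$, then (4) stays feasible and the constraints in (1) hold. With $\mathcal C_j=\mathcal C_{\vartheta_j}$, the scheme has loss $\varepsilon$. There is also a linear controller with loss $\varepsilon$.

*Proof.* Write $\lambda=\lambda_j(k)$. The two stored certificates have ages $d+T+\lambda T$ and $d+\lambda T$, with weighted mean $d+T$. Hence (5) holds with $\delta=\rho(d+T)$ and $\eta=1/T$. Since $\varepsilon\le1$,

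$$(1+\varepsilon)(1-\delta-\tau\eta)\ge1+\varepsilon-2(\delta+\tau\eta)=1+\delta,$$

which is equivalent to $\sigma+\kappa(\delta+\tau\eta)\le\kappa$.

Let (4) hold at time $k$, and apply Lemma 1 with $a=\kappa$. It gives $(x(k),u(k))\in\mathcal Z_{\theta(k)}$ and $\xi(k):=w(k)+e(k)\in\kappa\mathcal W$. Moreover,

$$x(k+1)=\sum_j\lambda_j(k+1)\big(G_{\vartheta_j}\zeta_j+\xi(k)\big).\tag{8}$$

By Definition 2, each bracket is the state component of a point of $\kappa\mathcal C_j$. A certificate that enters the memory at time $k+1$ has weight zero, so any of its points will do. Thus (4) is feasible at time $k+1$. If $\mathcal C_j=\mathcal C_{\vartheta_j}$, it is feasible for $x(0)=0$.

For the linear controller, set $\zeta_j(k)=\sum_{l=1}^k\Phi^l_{\vartheta_j}\xi(k-l)$. Apply the input component of $\sum_j\lambda_j(k)\zeta_j(k)$, and recover $\xi(k)$ from (8) once $x(k+1)$ is measured. The state component of this sum is then $x(k)$. If $\xi(0),\dots,\xi(k-1)\in\kappa\mathcal W$, admissibility gives $\zeta_j(k)\in\kappa\mathcal Z_{\vartheta_j}$ and $G_{\vartheta_j}\zeta_j(k)\in\kappa\mathcal X$. The estimate above yields constraint satisfaction and $\xi(k)\in\kappa\mathcal W$, which completes the induction. ∎

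**Remark 1.** In the time-invariant case $\rho=0$, a loss $\varepsilon\in(0,1]$ suffices to adopt any new tube completely within $\lceil2\tau/\varepsilon\rceil$ steps, whatever the disturbances do.

## 4. Limits on the Age of the Tubes

Throughout this section, $\tau\ge8$ and $0<\rho\tau\le1$.

### 4.1 A Family of Test Systems

For integers $q,L\ge1$ and $K\ge2$, the system $\mathcal P(q,K,L)$ consists of $q$ units. Unit $i$ has a buffer $y_i$, which must be emptied into $K$ delay lines. Line $j$ has input $u_{ij}$ and cells $x_{ijl}$, $l=1,\dots,jL$. The dynamics are

$$y_i^+=K\Big(y_i-\sum_ju_{ij}\Big)+w_i,\qquad x_{ijl}^+=x_{ij,l+1}+w_{ijl},\qquad x_{ij,jL+1}:=u_{ij}.$$

The matrices $A$ and $B$ are constant. For $k\ge jL$, the last cell of line $j$ contains

$$x_{ij1}(k)=u_{ij}(k-jL)+\sum_{l=1}^{jL}w_{ijl}(k-l).\tag{9}$$

The sets $\mathcal W$ and $\mathcal X$ are defined by the following inequalities for all $i$ and $l$, where the sums run over the lines that have a cell $l$:

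$$\mathcal W:\ |w_i|\le1,\ \ \sum_j|w_{ijl}|\le\frac1{KL};\qquad\qquad \mathcal X:\ |y_i|\le1,\ \ \sum_j|x_{ijl}|\le2.$$

The parameter determines the prices of the lines in a shared input budget. Let $\bar\theta_j=K(2j-3)$, $\Theta=[\bar\theta_1,\bar\theta_K]^q$, $\|\theta\|=\frac1q\sum_i|\theta_i|$ and $p_j(t)=\max\{0,|t-\bar\theta_j|-K\}$. We set $\mathcal Z_\theta=\mathcal X\times\mathcal U_\theta$ with

$$\mathcal U_\theta:\quad \sum_j|u_{ij}|\le1\ \text{ for all } i,\qquad \frac1q\sum_{i,j}\big(1+p_j(\theta_i)\big)|u_{ij}|\le1.$$

All these sets are polytopes with the origin in their interior. Each $p_j$ is 1-Lipschitz, so Assumption 1 holds whenever $4KL\le\tau$.

For every $\theta_i$, some line has price zero. Feed $y_i$ into that line and nothing into the others. Then $y_i^+=w_i$, the input lies in $\mathcal U_\theta$, and $\sum_j|x_{ijl}|\le1+KL\cdot\frac1{KL}=2$. The responses of this static feedback verify Assumption 2.

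We abbreviate $\mathcal P_q=\mathcal P(q,2,L)$ with $L=\lfloor\tau/8\rfloor\ge\tau/16$. For this system, $p_1(t)=\max\{t,0\}$ and $p_2(t)=\max\{-t,0\}$. A positive parameter favors the long line, and a negative one favors the short line.

In the lower-bound proofs we multiply all signals by $1+\varepsilon$. The disturbances then range over $\mathcal W$, and the constraint sets are $(1+\varepsilon)\mathcal X$ and $(1+\varepsilon)\mathcal U_\theta$. The *test disturbance* for $\mathcal P_q$ is the constant signal with $w_i=1$, $w_{i1l}=0$ and $w_{i2l}=1/(2L)$.

**Lemma 3.** (a) On $\mathcal P(q,K,L)$, let $u(k)=Dw(k-1)+g$, where $g$ does not depend on $w(k-1)$. Suppose that $u(k)\in(1+\varepsilon)\mathcal U_\theta$ and $x(k+1)\in(1+\varepsilon)\mathcal X$ for all $w(k-1),w(k)\in\mathcal W$. Let $\alpha_{ij}$ be the entry of $D$ that maps $w_i$ to $u_{ij}$. Then

$$\Big|\sum_j\alpha_{ij}-1\Big|\le\frac\varepsilon K,\qquad \frac1q\sum_{i,j}p_j(\theta_i)|\alpha_{ij}|\le2\varepsilon.\tag{10}$$

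(b) Apply the test disturbance to $\mathcal P_q$ under any controller with loss $\varepsilon$, with or without parameter preview. For all $k\ge1$ and all integers $r\ge0$,

$$\frac1q\sum_{i,j}p_j(\theta_i(k))|u_{ij}(k)|\le3\varepsilon,\tag{11}$$

$$u_{i2}(1+rL)\ge1-|u_{i1}(1)|-(2+4r)\varepsilon.\tag{12}$$

*Proof.* (a) The coefficients of $w_i(k-1)$ and $w_i(k)$ in $y_i(k+1)$ are $K(1-\sum_j\alpha_{ij})$ and $1$. Their absolute values sum to at most $1+\varepsilon$, which is the first claim.

Now let the $w_i(k-1)$ be independent random signs, with the other components zero. Then $\mathbb E|u_{ij}(k)|\ge|\mathbb E\,w_i(k-1)u_{ij}(k)|=|\alpha_{ij}|$. The budget constraint gives $\frac1q\sum_{i,j}(1+p_j(\theta_i))|\alpha_{ij}|\le1+\varepsilon$. Subtracting $\frac1q\sum_{i,j}|\alpha_{ij}|\ge1-\varepsilon$ proves the second claim.

(b) Both values $w_i(k)=\pm1$ are possible after $u(k)$ has been chosen. Hence $2|y_i(k)-u_{i1}(k)-u_{i2}(k)|\le\varepsilon$ for all $k$. Under the test disturbance, this implies for $k\ge1$ that

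$$y_i(k)\ge1-\varepsilon,\qquad u_{i1}(k)+u_{i2}(k)\ge1-2\varepsilon.$$

The budget constraint now gives (11). By (9), the state constraint at time $k+2L$ gives $u_{i1}(k+L)+u_{i2}(k)+1\le2(1+\varepsilon)$. Therefore

$$u_{i2}(k+L)\ge1-2\varepsilon-u_{i1}(k+L)\ge u_{i2}(k)-4\varepsilon.$$

Iterating from $u_{i2}(1)\ge1-2\varepsilon-|u_{i1}(1)|$ proves (12). ∎

By (11), most units must use their cheap line. By (12), each unit can leave its long line only slowly.

### 4.2 Arbitrary Controllers

**Theorem 4.** For every $q\ge1$, a controller with loss $\varepsilon$ on $\mathcal P_q$ has $\varepsilon\ge\sqrt{\rho\tau}/80$. This holds even if it is nonlinear and knows the entire parameter sequence in advance.

*Proof.* Let $\gamma=\sqrt{\rho L}\le1$ and $r=\lceil2/\gamma\rceil\le3/\gamma$. Keep all $\theta_i$ at $\gamma$ until time 1, and then move them to $-\gamma$ by time $1+rL$. This is admissible because $\rho rL\ge2\gamma$. Average (12) over $i$, and use (11) at times $1$ and $1+rL$:

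$$3\varepsilon/\gamma\ge1-3\varepsilon/\gamma-(2+4r)\varepsilon.$$

Hence $\varepsilon\ge\gamma/20\ge\sqrt{\rho\tau}/80$. ∎

### 4.3 Tube-based MPC with Finite Memory

The next definition allows any cost and any rule for choosing the weights. We need it only for constant $A$ and $B$, where convex combinations of tubes are tubes.

**Definition 3 ($M$-slot scheme).** An $M$-slot scheme with loss $\varepsilon$ is a controller with a memory $\mathtt M(k)$ of at most $M$ tubes, such that along every closed-loop trajectory of Definition 1:

1. each stored tube $\Phi$ satisfies $\bigcup_i\sigma\mathcal F_i(\Phi)\subseteq\mathcal Z_\vartheta$ for some $\vartheta\in\Theta$;
2. some convex combination of the stored tubes certifies $(x(k),u(k))$ for $\theta(k)$ at level $\sigma$.

The scheme has *latency* $d$ if, for $k\ge d$, the memory $\mathtt M(k)$ is determined by $k$ and by the states and parameters up to time $k-d$. It has *window* $h$ if $\mathtt M(k)$ is determined by $k$ and $\theta(k-h+1),\dots,\theta(k)$. We write $h=\infty$ when no window is imposed.

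The scheme of Section 3 with $\mathcal C_j=\mathcal C_{\vartheta_j}$ is a 2-slot scheme with latency $d$ and window $d+2T$. To obtain (3), combine its two nominal plans and its two tubes with the weights $\lambda(k)$, and use $\sigma\le\kappa$ and the first inclusion in (6).

**Theorem 5.** Consider an $M$-slot scheme with loss $\varepsilon$ on $\mathcal P_q$.

(a) If it has latency $d$ and $q\ge32\ln M$, then $\varepsilon\ge\frac1{10}\min\{1,\rho d\}$.

(b) If it has window $h$, then

$$\varepsilon\ge c\,\min\Big\{1,\ \frac\tau h,\ \sqrt{\frac{q\rho\tau}{\ln(2M)}}\Big\}.$$

*Proof.* We may assume $\varepsilon\le1$. For a tube $\Phi$, let $\alpha_{ij}(\Phi)$ be the entry of $\Phi^1_u$ that maps $w_i$ to $u_{ij}$. Stored tubes satisfy $|\alpha_{i1}|+|\alpha_{i2}|\le1+\varepsilon\le2$. A tube that certifies at time $k$ satisfies (10) with $\theta=\theta(k)$, by Lemma 3(a) applied to its prediction.

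We use a standard maximal inequality. Consider an average of $b$ variables with values in $[-2,2]$ that are independent, or are drawn without replacement from a finite population. Its deviation $Y$ from its mean satisfies $\mathbb Ee^{tY}\le e^{2t^2/b}$ (Hoeffding, 1963). For $M$ such deviations, with any dependence among them, it follows that

$$\mathbb E\max_{\nu\le M}Y_\nu\le\sqrt{8\ln M/b}.\tag{13}$$

(a) Let $d\ge1$ and $\gamma=\min\{1,\rho d\}$, and draw $s\in\{\pm1\}^q$ uniformly. With zero disturbance, move the parameter from $\theta(0)=0$ to $\theta(d)=\gamma s$. Then $\mathtt M(d)$ does not depend on $s$. Consider the linear functional

$$f(\Phi)=\frac1q\sum_is_i\big(\alpha_{i2}(\Phi)-\alpha_{i1}(\Phi)\big).$$

Each summand equals $\alpha_{i1}+\alpha_{i2}$ minus twice the entry of the line with price $\gamma$. By (10), the certifying tube at time $d$ has $f\ge1-\varepsilon-4\varepsilon/\gamma$. By linearity, so does some stored tube. By (13), the expected maximum of $f$ over the memory is at most $1/2$. Hence $\varepsilon\ge\gamma/10$.

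(b) We flip the prices of a few random units. This takes little time, and afterwards the memory cannot tell which units were flipped.

Let $b=\max\{1,\lceil128\ln M\rceil\}\le128\ln(2M)$. If $b>q$, the claim follows from Theorem 4. Otherwise set

$$\gamma=\min\{1,\sqrt{q\rho L/b}\},\qquad \ell=\lceil2\gamma b/(q\rho)\rceil.$$

Let $r\ge0$ be the least integer with $k^*:=(r+1)L\ge\ell+h$. Then $rL\le\ell+h-1$, so

$$r\le2/\gamma+h/L.\tag{14}$$

Draw $s\in\{\pm1\}^q$ and a set $J$ of $b$ units, uniformly and independently. Let $s'$ be $s$ with the signs in $J$ reversed. Then $s'$ is also uniform and independent of $J$. Keep the parameter at $\gamma s'$ until time 1, move it to $\gamma s$ in $\ell$ steps, and hold it there. Apply the test disturbance. The input $u(1)$ depends only on $s'$, and the memory $\mathtt M(k^*)$ depends only on $s$.

Let $\Phi^*$ be a certifying tube at time $k^*$, with entries $\alpha^*_{ij}$, and fix a unit $i$. In the prediction, continue the test disturbance, but choose $w_i(k^*)=\pm1$ so that the predicted input satisfies $|u_{i1}(k^*+1)|\ge|\alpha^*_{i1}|$. The input $u_{i2}(k^*+1-L)=u_{i2}(1+rL)$ has already been chosen. By (9), the predicted state constraint at time $k^*+1+L$ gives

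$$|\alpha^*_{i1}|+u_{i2}(1+rL)+1\le2(1+\varepsilon).$$

Together with (10) and (12), this yields

$$\alpha^*_{i2}\ge1-|u_{i1}(1)|-(5+4r)\varepsilon.\tag{15}$$

Define $f_i(\Phi)=\mathbf 1[s_i=-1]\,\alpha_{i2}(\Phi)$. By (10), $\frac1q\sum_if_i(\Phi^*)\le2\varepsilon/\gamma$. For $i\in J$, the conditions $s_i=-1$ and $s_i'=1$ coincide. Since $J$ is independent of $s'$, (15) and (11) give

$$\mathbb E\,\frac1b\sum_{i\in J}f_i(\Phi^*)\ge\mathbb E\,\frac1q\sum_{i:\,s'_i=1}\big(1-(5+4r)\varepsilon-|u_{i1}(1)|\big)\ge\frac{1-(5+4r)\varepsilon}2-\frac{3\varepsilon}\gamma.$$

The functional $\frac1b\sum_{i\in J}f_i-\frac1q\sum_if_i$ is linear, so its value at $\Phi^*$ is at most its maximum over $\mathtt M(k^*)$. Given $s$, the memory is fixed and $J$ is uniform. By (13), this maximum has expectation at most $1/4$. Combining these estimates and using (14), we obtain

$$1\le(10+8r+20/\gamma)\,\varepsilon\le(46/\gamma+8h/L)\,\varepsilon.\tag{16}$$

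The claim follows from $L\ge\tau/16$ and $b\le128\ln(2M)$. ∎

**Corollary 6 (Cost of age).** Let $h\ge3\max\{d,1\}$ and $E=\rho d+\tau/h+\sqrt{\rho\tau}$.

(i) If $E\le1/10$, the two-slot scheme achieves loss $10E$ on every system satisfying Assumptions 1 and 2. Its tubes are computed from parameter values of age at least $d$ and less than $h$.

(ii) If $q\ge32\ln(2M)/(\rho\tau)$, every $M$-slot scheme on $\mathcal P_q$ with latency $d$, window $h$ and loss $\varepsilon$ has $\varepsilon\ge c\min\{1,E\}$.

*Proof.* For (i), take $T=\min\{\max\{d,\lceil\sqrt{\tau/\rho}\rceil\},\lfloor h/3\rfloor\}$. Then $d+2T\le h$. Since $\lfloor h/3\rfloor\ge h/5$, the quantity in (7) is at most $6\rho d+8\sqrt{\rho\tau}+10\tau/h$. Part (ii) combines Theorems 4 and 5. ∎

**Remark 2.** A finite window excludes secondary processes that read the state, which records past inputs. Theorem 5(b) does not apply to them. They are covered by the case $h=\infty$, where the order of the loss is $\rho d+\sqrt{\rho\tau}$.

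### 4.4 Gain Scheduling

The usual alternative to computing tubes online is to look up a gain. Here we obtain the order of the loss for all $q$ and $h$, including when the loss is large.

**Definition 4 (Scheduled gain).** A controller is $h$-scheduled, for an integer $h\ge1$, if

$$u(k)=D\big(\theta(k-h+1),\dots,\theta(k)\big)\,x(k)+g_k.$$

Here $D$ is any matrix-valued function, and $g_k$ is any function of $x(0),\dots,x(k-1)$ and $\theta(0),\dots,\theta(k)$.

Every linear parameter-varying (LPV) controller $x_c^+=A_c(\theta)x_c+B_c(\theta)x$, $u=C_c(\theta)x_c+D_c(\theta)x$ is 1-scheduled, whatever its order.

**Theorem 7.** Let $\rho\tau\le1/30$ and $\mu=\min\{\tau/h,\sqrt{q\rho\tau}\}$.

(i) Every system satisfying Assumptions 1 and 2 has a linear $h$-scheduled controller with loss $20(\sqrt{\rho\tau}+\mu)$.

(ii) For some system $\mathcal P(q,K,L)$ with $4KL\le\tau$, every $h$-scheduled controller with loss $\varepsilon$ has $\varepsilon\ge c(\sqrt{\rho\tau}+\mu)$.

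*Proof.* (i) We first show that any weights satisfying (5) give a linear controller with loss $3\delta+2\tau\eta$, even if this number exceeds one. Its gain on $x(k)$ will be $\sum_j\lambda_j(k)\Phi^1_{u,\vartheta_j}$.

Past disturbances can be recovered from (1). Set

$$\zeta_j(k)=\sum_{l=1}^k\Phi^l_{\vartheta_j}w(k-l),\qquad (\bar x(k),\bar u(k))=\sum_j\lambda_j(k)\zeta_j(k).$$

Lemma 1 with $a=\sigma$ gives $(\bar x(k),\bar u(k))\in\sigma(1+\delta)\mathcal Z_{\theta(k)}$ and $e(k)\in\sigma(\delta+\tau\eta)\mathcal W$. The remainder $(x',u')=(x-\bar x,u-\bar u)$ obeys

$$x'(k+1)=G_{\theta(k)}(x'(k),u'(k))+e(k),\qquad x'(0)=0.$$

Control the remainder with the linear controller of Theorem 2 for $d=0$ and $T=\lceil4\tau\rceil$. That controller tolerates $\frac12\mathcal W$, because $3\rho T+2\tau/T\le15\rho\tau+\frac12\le1$. By linearity, $(x'(k),u'(k))\in2\sigma(\delta+\tau\eta)\mathcal Z_{\theta(k)}$. Adding the two parts gives $(x(k),u(k))\in\sigma(1+3\delta+2\tau\eta)\mathcal Z_{\theta(k)}$, which is the claimed loss. The input $u'(k)$ does not depend on $w(k-1)$, so the gain on $x(k)$ is as stated.

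We now give two choices of weights, each of which makes the controller $h$-scheduled.

*Averaging over time.* Give weight $1/H$ to each of $\theta(k-H+1),\dots,\theta(k)$, where $H=\min\{h,\lceil\sqrt{\tau/\rho}\rceil\}$. Then (5) holds with $\delta=\sqrt{\rho\tau}$ and $\eta=1/H$. The loss is at most $5\sqrt{\rho\tau}+2\tau/h$.

*Averaging over parameters.* Let $R=\sqrt{q\rho\tau}$, and let $\{\vartheta_j\}$ be a maximal $R$-separated subset of $\Theta$. Write $\Delta_j=\|\theta(k)-\vartheta_j\|$, and take $\lambda_j(k)$ proportional to $e^{-2q\Delta_j/R}$. By maximality, some $\Delta_j$ is at most $R$. By comparing volumes, at most $(2t+3)^q$ of the $\Delta_j$ are below $(t+1)R$. Jensen's inequality and $\sum_{t\ge0}(2t+3)e^{-t}<e^2$ give

$$\exp\Big(\frac qR\sum_j\lambda_j\Delta_j\Big)\le\frac{\sum_je^{-q\Delta_j/R}}{\sum_je^{-2q\Delta_j/R}}\le e^{2q}\sum_{t\ge0}\big((2t+3)e^{-t}\big)^q\le e^{4q}.$$

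Thus we can take $\delta=4R$. Also $\lambda_j(k+1)\ge e^{-4q\rho/R}\lambda_j(k)$, so we can take $\eta=4q\rho/R$. The loss is at most $20\sqrt{q\rho\tau}$. The better of the two choices proves (i).

(ii) Consider an $h$-scheduled controller with loss $\varepsilon$ on $\mathcal P(q,K,L)$. Lemma 3(a) applies at every time $k\ge1$. Let $a_{ij}(k)=|\alpha_{ij}|$ for the gain used at that time. We claim that, for every admissible parameter sequence,

$$\sum_{j=1}^Ka_{ij}(k-jL)\le1+2\varepsilon\qquad(k>KL).\tag{17}$$

To see this, construct a disturbance in chronological order. For $j=K,\dots,1$, choose $w_i(k-jL-1)=\pm1$, after the other components at that time, so that $|u_{ij}(k-jL)|\ge a_{ij}(k-jL)$. For $l=KL,\dots,1$, let $w_{iKl}(k-l)$ have magnitude $1/(KL)$ and the sign of $u_{iK}(k-KL)$, with the positive sign if this input is zero. This input is already determined at those times. Set all other components to zero. By (9), $\sum_j|x_{ij1}(k)|\ge1+\sum_ja_{ij}(k-jL)$, which proves (17).

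*Case $\mu<32$.* Use $\mathcal P_q$. By (10) and (17), $a_{i2}(k+L)\ge a_{i2}(k)-3\varepsilon$ for $k\ge1$. Take the random parameter sequence from the proof of Theorem 5(b) with $b=1$ and $J=\{i\}$. Then

$$a_{i2}(k^*+1)\ge1-a_{i1}(1)-(4+3r)\varepsilon.$$

The gain at time 1 depends only on $s'$, and the gain at time $k^*+1$ depends only on $s$. The unit $i$ is independent of each of these two vectors. Multiply by $\mathbf 1[s_i=-1]=\mathbf 1[s'_i=1]$, take expectations, and use (10) at both times. This gives $1\le(4+3r+8/\gamma)\varepsilon$, which implies (16). Hence $\varepsilon\ge c\min\{1,\mu\}\ge c\mu/32$. Theorem 4 supplies the term $\sqrt{\rho\tau}$.

*Case $\mu\ge32$.* For any $K\ge2$, let $L=h-1+\lceil2K/(q\rho)\rceil$. For $\pi\in\{1,\dots,K\}^q$, let $a^\pi_{ij}$ be the value of $a_{ij}$ when the last $h$ parameter values all equal $(\bar\theta_{\pi_1},\dots,\bar\theta_{\pi_q})$. At that parameter, every line $j\ne\pi_i$ of unit $i$ has price at least $K$. By (10),

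$$\frac1q\sum_ia^\pi_{i\pi_i}\ge1-\frac{3\varepsilon}K.\tag{18}$$

Now fix $i$ and $\pi$, hold all other parameters constant, and let $k=KL+1$. For $j=K,\dots,1$, let $\theta_i$ rest at $\bar\theta_j$ during the $h$ time instants ending at $k-jL$. Consecutive values are at distance $2K/q$, and $L-h+1$ steps are available for each move, so the sequence is admissible. Let $\pi[j]$ be $\pi$ with its $i$-th entry replaced by $j$. Then (17) reads

$$\sum_ja^{\pi[j]}_{ij}\le1+2\varepsilon.$$

Average this over $i$ and $\pi$. The left side becomes $K$ times the average of $a^\pi_{i\pi_i}$, which is at least $K-3\varepsilon$ by (18). Therefore

$$\varepsilon\ge(K-1)/5.\tag{19}$$

Finally, take $K=\lfloor\mu/16\rfloor\ge2$. Then $4KL\le4Kh+8K^2/(q\rho)\le\tau/4+\tau/32\le\tau$, and (19) gives $\varepsilon\ge\mu/320$. Since $\sqrt{\rho\tau}\le\mu$, the proof is complete. ∎

## 5. Example

The gap between the two architectures can be computed explicitly. Let $K\ge2$, let $1/\varepsilon_0$ be a positive integer, and consider $\mathcal P(q,K,1)$ with

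$$\tau=4K,\qquad \rho=\frac{\varepsilon_0^2}{192K},\qquad q=\frac{384K^2}{\varepsilon_0^2}.$$

Run the two-slot scheme with $d=T=16K/\varepsilon_0$. Both terms in (7) equal $\varepsilon_0/2$, so its loss is $\varepsilon_0$. Its secondary process completes only one computation every $16K/\varepsilon_0$ samples.

Since $2K/(q\rho)=1$, inequality (19) applies with $h=L=1$. Every LPV controller therefore requires the disturbance set to be divided by

$$1+\varepsilon\ge\frac{K+4}5>\frac{\varepsilon_0\sqrt q}{100}.$$

For $\varepsilon_0=0.01$, the asynchronous scheme loses at most one percent for every $K$, while the loss of every LPV controller grows without bound. By Theorem 2, a linear controller built from the same outdated tubes also has loss $\varepsilon_0$. The gap is therefore caused by scheduling on the current parameter, and not by linearity.

## 6. Conclusions

For constrained linear systems with measured, slowly drifting parameters whose frozen systems admit tubes, we determined the worst-case order of the loss due to drift, latency and limited parameter history. Two fused tubes and a slow secondary process attain the best order available to any controller. When tubes are chosen from parameter data alone and there are many parameters, a fixed-size memory must rely on old data to attain it. Scheduling the gain on the current parameter can be worse by an unbounded factor.

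The lower bounds use specially constructed systems, so a particular plant may behave better, and the constants are not optimized. We do not know whether the dependence on $M$ in Theorem 5(b) is sharp. Unmeasured parameters and closed-loop cost are not treated.
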